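# THIRD-ORDER LAU: SHARP SATURATION OF SHALLOW LOGMOID OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Logmoid Activation Unit (LAU) $x\ln(1+\alpha\,\mathrm{sigmoid}(\beta x))$ was introduced together with operators $\sum_k f(k/n)\Phi(nx-k)$ whose stated rate is below first order. We determine the best order of such univariate operators when the kernel $\Phi$ is a fixed Logmoid network with one hidden layer. It is three, and six neurons attain it. For a shared pair $(\alpha,\beta)$ and inner weights $\pm1$, third order is possible exactly when $\ln(1+\alpha)/\beta$ is rational. A fixed Swish kernel of any depth has order at most two. For every non-quadratic $C^3$ target, the limit $n^{-3}$ persists when a layer of $O(n)$ neurons has free biases, output weights and values of $\alpha$, provided that the steepnesses of the neurons are of order $n$ and take boundedly many values.

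## 1 INTRODUCTION

Neural network operators turn samples of a function into a network without training. A small network $\Phi$, called the kernel, is copied to each node of a grid:

$$Q_nf(x)=\sum_{k\in\mathbb Z}f(k/n)\,\Phi(nx-k).\tag{1}$$

Beyond a certain order of convergence, more smoothness of $f$ no longer helps. This saturation order gives a precise way to compare activation functions.

The LAU paper (Anonymous) proposes the family

$$g_{\alpha,\beta}(x)=x\ln(1+\alpha\sigma(\beta x)),\qquad \sigma(x)=\frac1{1+e^{-x}},\tag{2}$$

with trainable $\alpha$ and $\beta$. For an operator derived from Logmoid-1, that is $g_{1,1}$, it states the bound $\omega_1(f,n^{-\gamma})+8e^{-n^{1-\gamma}/2}\|f\|_\infty$, which is useful for $\gamma<1$. It then compares this operator with one derived from Swish, $x\sigma(x)$.

Both activations are asymptotic to a multiple of ReLU, so one might expect both to stop at second order, as piecewise linear functions do. This is true for Swish and false for Logmoid. Our contributions are the following.

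1. A kernel of six Logmoid neurons gives the error $C\omega_3(f,1/n)$ for every bounded continuous $f$ (Theorem 1).
2. The rate $n^{-3}$ cannot be improved for any non-quadratic $f\in C^3[-1,1]$ by one hidden layer of $O(n)$ Logmoid neurons with boundedly many steepnesses, all of order $n$. No other parameter is restricted (Theorem 2).
3. For one hidden layer with shared parameters and inner weights $\pm1$, the best kernel has order three if $\ln(1+\alpha)/\beta$ is rational and order two otherwise (Theorem 3).
4. Fixed Swish kernels have order at most two, and fixed Sigmoid kernels order at most one, at every depth (Theorem 4).

Table 1: Best orders. The last column assumes $O(n)$ neurons with boundedly many steepnesses of order $n$.

| Activation | Fixed kernel, one hidden layer | Fixed kernel, any depth | One hidden layer, free biases |
|---|---|---|---|
| Sigmoid | 1 | 1 | 1 |
| Swish | 2 | 2 | 2 |
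| Logmoid | **3** | at least 3 | **3** |

Section 2 reviews earlier work, and Section 3 gives two identities for Logmoid. Section 4 presents the construction and the lower bound. Section 5 compares parameters and activations, and Section 6 concludes. The proofs are in the appendices.

## 2 RELATED WORKS

**Neural network operators**– These go back to Cardaliaguet & Euvrard (1992). Estimates up to first order for Sigmoid were developed by Chen & Cao (2009), Anastassiou (2012) and Costarelli & Spigler (2013). The order of a fixed kernel is governed by polynomial reproduction (Strang & Fix, 1973). Our kernel uses a device of Han (2003): halving the derivative term of a local expansion gains one degree of reproduction. The new point is that Logmoid realizes this device exactly.

**Flatter neurons**– Higher orders are known when the neurons may become flatter relative to the grid; see Maz'ya & Schmidt (2007) for the general principle. Fu & Wang (2026) obtain optimal Sobolev rates with tanh neurons widened by a logarithmic factor. With free inner weights, Goebbels (2020) gives Jackson estimates of every order and studies their sharpness through specially constructed targets. Theorem 2 restricts the inner weights, but applies to every smooth target other than a polynomial of low degree.

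**Complex singularities**– A Sigmoid layer of a single steepness is a rational function of one exponential. In that case lower bounds of our exponential form are classical in spirit (Newman, 1964), and we use Newman's estimate for the denominator. Swish and Logmoid layers are not of this form, and we know no earlier version of Theorem 2 for them. The analysis of deep networks through accumulating poles is due to Fefferman (1994) and was developed by Vlačić & Bölcskei (2021). We adapt it to the infinite sum (1).

## 3 THE LOGMOID FAMILY AND ITS MIRROR NEURONS

Throughout, $\alpha>-1$, $\alpha\ne0$ and $\beta>0$. Negative $\beta$ adds nothing, because $g_{\alpha,-\beta}(x)=-g_{\alpha,\beta}(-x)$. Write $g=g_{\alpha,\beta}$, let $s(x)=\ln(1+e^x)$ be Softplus, and put

$$\theta=\frac{\ln(1+\alpha)}{\beta}.$$

Since $1+\alpha\sigma(u)=(1+(1+\alpha)e^u)/(1+e^u)$, we have

$$g(x)=xG(x),\qquad G(x)=s(\beta(x+\theta))-s(\beta x).\tag{3}$$

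Thus translates of the gate $G$ with spacing $\theta$ telescope.

From $s(-u)=s(u)-u$ we get $G(-x-\theta)=\beta\theta-G(x)$, and hence $g(-x-\theta)=(x+\theta)(G(x)-\beta\theta)$. The functions $x$ and $x+\theta$ span the affine functions. So for every affine $\ell$ and every $t$,

$$\theta\,\ell(x)G(x-t)=\ell(t)\big[g(t-\theta-x)+\beta\theta(x-t+\theta)\big]-\ell(t-\theta)\,g(x-t).\tag{4}$$

Up to an affine term, a neuron and its mirror image therefore multiply the gate by any affine function. The mirror image of a Swish neuron gives nothing new, since it differs from the original by an affine function.

## 4 CONTINUOUS FUNCTION APPROXIMATIONS BY LOGMOID

Let $\Delta_hu(x)=u(x+h)-u(x)$ and $\Delta=\Delta_1$. The modulus of smoothness is $\omega_r(f,\delta)=\sup_{0<h\le\delta}\|\Delta_h^rf\|_\infty$, with differences taken inside the domain of $f$. Networks may have an output bias.

**Kernels**– A *kernel* is a finite network $\Phi$, independent of $n$, that tends to zero at $\pm\infty$. The networks considered here are exponentially close to an affine function at each end, so kernels decay exponentially.

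A kernel *reaches order $r$* if $\|f-Q_nf\|_\infty=O(n^{-r})$ for all smooth compactly supported $f$. This is equivalent to

$$\sum_kp(k)\Phi(x-k)=p(x)\quad\text{for all polynomials } p \text{ of degree}<r.\tag{5}$$

Taylor's formula gives sufficiency. For necessity, take $f(x)=x^j$ near $0$ with $j<r$. Then $n^j(Q_nf-f)(x/n)$ tends to $\sum_kk^j\Phi(x-k)-x^j$.

The bell function of the LAU paper is a piecewise reflection of $\psi(x)=g(x+1)-2g(x)+g(x-1)$. It is not analytic, so it is not itself a finite Logmoid network. We use the following network instead. For $\alpha>0$ and $\beta=\ln(1+\alpha)$, define

$$\Phi(x)=\frac12+\frac{E(x)+E(-x)}{4\beta},\qquad E(x)=g(x+1)-4g(x)+3g(x-1).\tag{6}$$

Since $g_{1,\ln2}(x)=g_{1,1}(x\ln2)/\ln2$, the case $\alpha=1$ is a Logmoid-1 network with inner weights $\pm\ln2$.

**Approximation errors**– For $f\in C[-1,1]$, continue the samples $f(k/n)$ past each endpoint by the quadratic through the last three samples. Let $\widetilde Q_nf$ be the sum (1) over $|k|\le2n$. It is a network with at most $8n+6$ neurons $g(\pm(nx-k))$.

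**Theorem 1** *Let $\alpha>0$ and $\beta=\ln(1+\alpha)$. For the kernel (6) there is $C=C(\alpha)$ such that*

$$\|f-Q_nf\|_\infty\le C\,\omega_3(f,1/n)$$

*for all bounded continuous $f$ on $\mathbb R$, and*

$$\|f-\widetilde Q_nf\|_{[-1,1]}\le C\,\omega_3(f,1/n)+Ce^{-\beta n/2}\|f\|_\infty$$

*for all $f\in C[-1,1]$.*

The proof is in Appendix A.

**Lower bounds**– The *steepness* of the neuron $g_{\alpha,\beta}(wx+b)$ is $\beta|w|$. For a Sigmoid, Swish or Softplus neuron it is $|w|$. The neurons in (1) have boundedly many steepnesses, all proportional to $n$. The next theorem keeps only this property. Biases, output weights, signs of inner weights and each neuron's own $\alpha$ are arbitrary and may depend on $f$.

**Theorem 2** *Let $r=1$ for Sigmoid, $r=2$ for Swish or Softplus, and $r=3$ for Logmoid. For each integer $A\ge1$ there is $C=C(A)$ with the following property. Let $N$ have one hidden layer of $m$ neurons whose steepnesses take at most $A$ values, all in $[n/A,An]$. Let $J$ be a compact interval with $n|J|\ge1$, and let $f\in C^r(J)$ satisfy $|f^{(r)}|\ge\kappa>0$. Then*

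$$n^r\|f-N\|_J\ \ge\ \kappa\exp\Big(-C\Big(1+\frac m{n|J|}\Big)\Big)-\omega_1(f^{(r)},1/n).\tag{7}$$

*In particular, let $f\in C^r[-1,1]$ not be a polynomial of degree $<r$. Every sequence $N_n$ of such networks, with $A$ fixed and $m=O(n)$, satisfies $\liminf n^r\|f-N_n\|_{[-1,1]}>0$.*

The proof is in Appendix B. The exponential factor in (7) has the correct form.

**Proposition 1** *Let $\alpha,\beta$ be as in Theorem 1. There is $C=C(\alpha)$ such that, for all integers $1\le K\le n$, some network of at most $CKn$ neurons $g(\pm nx+t)$ approximates $x^3$ on $[-1,1]$ within $Cn^{-3}e^{-K/C}$.*

The proof is in Appendix A.

The bound on the number of steepnesses cannot be dropped. As $b\to-\infty$, we have $g_{1,1}(wx+b)/(be^b)\to e^{wx}$. Taking divided differences in $w$ shows that $e^{nx}P(x)$, with $\deg P\le7n$, is a limit of networks with $7n+1$ neurons and steepnesses in $[n,2n]$. Let $P$ be the degree-$6n$ Taylor polynomial of $e^{-nx}$ times the best degree-$n$ approximation to $f$. The error on $[-1,1]$ is then that of polynomial approximation plus $O(e^{-2n}\|f\|_\infty)$.

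## 5 COMPARISONS OF PARAMETERS AND ACTIVATIONS

### 5.1 THE TWO LEARNABLE PARAMETERS

An LAU layer shares one pair $(\alpha,\beta)$. Its best order depends on the arithmetic of this pair.

**Theorem 3** *Among kernels $d+\sum_jc_j\,g_{\alpha,\beta}(\pm x+t_j)$ with real $d,c_j,t_j$, the highest order reached is three if $\theta\in\mathbb Q$ and two otherwise. If all inner weights have the same sign, it is two for every $\theta$.*

The proof is in Appendix C. For Logmoid-1, $\theta=\ln2$ is irrational. With the inner weights of the LAU paper, second order is therefore the limit. Adding mirror neurons and moving $\alpha$ from $1$ to $e-1$ raises it to three.

### 5.2 SWISH AND SIGMOID

Applying Theorems 1 and 2 to $f(x)=x^2$ gives a quadratic gap in width.

**Corollary 1** *Consider one hidden layer in which all neurons have steepness $n\ln2$. For large $n$, the function $x^2$ can be approximated on $[-1,1]$ within $e^{-n/3}$ by $8n+6$ Logmoid-1 neurons. Swish or Softplus needs $\Omega(n^2)$ neurons.*

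For fixed kernels, depth does not close the gap in order.

**Theorem 4** *No Swish kernel reaches order three, and no Sigmoid kernel reaches order two. This holds for every depth and width, for all real weights, and with skip connections.*

The proof is in Appendix D. By rescaling, it covers tanh and Swish with trainable $\beta$. Orders two and one are reached by the central second difference of Swish and the first difference of Sigmoid.

## 6 CONCLUSIONS

Operators with a fixed shallow Logmoid kernel can be improved to third order and no further. This is one order more than a fixed Swish kernel allows at any depth. The results are asymptotic: the constant in (7) can be very small, and nothing is claimed about classification accuracy. We have not determined whether a deep Logmoid kernel can reach order four.

## A PROOFS OF THEOREM 1 AND PROPOSITION 1

**Reproduction of quadratics.** We treat every rational $\theta$, as Theorem 3 requires. Choose a positive integer $\nu$ with $\nu/\theta\in\mathbb Z$, and put

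$$B(x)=\frac{s(\beta(x+\nu))-2s(\beta x)+s(\beta(x-\nu))}{\beta\nu^2}.$$

This function is even and $O(e^{-\beta|x|})$. It satisfies (5) for affine $p$. To see this, write $s(\beta x)/\beta$ as $x_+$ plus an exponentially decaying term. The decaying term contributes zero, by summation by parts. The term $x_+$ contributes $\sum_kp(k)(\nu-|x-k|)_+/\nu^2$, which equals $p$ at the integers and is linear between them.

Define

$$\Phi(x)=B(x)+\tfrac14\big[(x+1)B(x+1)-(x-1)B(x-1)\big].\tag{8}$$

Then

$$\sum_kp(k)\Phi(x-k)=\sum_k\Big[p(k)+\frac{p(k+1)-p(k-1)}4(x-k)\Big]B(x-k).$$

For $p(k)=1,k,k^2$ the bracket is $1$, $(x+k)/2$ and $xk$. Each is affine in $k$ and equals $p(x)$ at $k=x$. Hence (5) holds with $r=3$.

**Realization as a network.** By telescoping (3), $B$ is a finite combination of translates of $G$. By (4), $\Phi$ is a combination of neurons $g(\pm x+t)$ plus an affine function. Since $\Phi$ is even, averaging this expression with its reflection makes the affine function constant.

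For $\theta=\nu=1$ we have $\beta B(x)=G(x)-G(x-1)$, so

$$4\beta\Phi(x)=(x+1)G(x+1)+(3-x)G(x)-(x+3)G(x-1)+(x-1)G(x-2).$$

By (4), the four terms are

$$g(x+1),\qquad 3g(-x-1)-4g(x)+3\beta(x+1),$$
$$3g(x-1)-4g(-x)-4\beta x,\qquad g(1-x)+\beta(x-1).$$

Their sum is $E(x)+E(-x)+2\beta$. Thus (8) is the kernel (6).

**Error bounds.** Let $f_k$ be the samples, continued as in Section 4 in the interval case. Put $\omega=\omega_3(f,1/n)$. All third differences of $(f_k)$ are at most $\omega$ in modulus.

Fix $x$, and let $q$ be the quadratic interpolating $f$ at three consecutive nodes surrounding $x$. Whitney's theorem says that on an interval of length $2/n$ some quadratic is within $C\omega$ of $f$ (DeVore & Lorentz, 1993, Chapter 6). Interpolation at three equally spaced nodes has bounded norm, so $|f(x)-q(x)|\le C\omega$.

Summing third differences three times gives $|f_k-q(k/n)|\le C(1+|k-nx|)^3\omega$. Since $q$ is reproduced and $|\Phi(t)|\le C(1+|t|)e^{-\beta|t|}$,

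$$\Big|f(x)-\sum_kf_k\Phi(nx-k)\Big|\le C\omega.$$

In the interval case, $|f_k|\le C(|k|-n)^2\|f\|_\infty$ for $|k|>n$. The terms with $|k|>2n$ therefore contribute at most $C\|f\|_\infty\sum_{j>n}j^3e^{-\beta j}\le Ce^{-\beta n/2}\|f\|_\infty$. ∎

**Proof of Proposition 1.** Let $u(t)=ts(\beta t)$. In a strip around $\mathbb R$, the function $u'''$ is holomorphic and decays exponentially, and $\int u'''=2\beta$. Poisson summation gives

$$K^{-1}\sum_ku'''(t-k/K)=2\beta+v'''(t),$$

where $v$ is periodic and $O(e^{-K/C})$. On $[-n,n]$, the terms with $|k|>2nK$ contribute $O(ne^{-\beta n})$. Integrating three times and using $K\le n$, we get on that interval

$$K^{-1}\sum_{|k|\le2nK}u(t-k/K)=\tfrac\beta3t^3+q(t)+O(e^{-K/C}),$$

where $q$ is a quadratic of size $O(n^3)$.

Substitute $s(\beta t)=\sum_{j\ge1}G(t-j)$ on the left. Discard the gates $G(t-\tau)$ with $\tau>3n$, at a cost of $O(n^2e^{-\beta n})$. There remain $O(Kn)$ gates, with $\tau\in K^{-1}\mathbb Z$ and affine coefficients. By (4), their sum consists of $O(Kn)$ neurons and an affine function of size polynomial in $n$. Theorem 1 approximates this affine function minus $q$ within $O(e^{-\beta n/3})$. Set $t=nx$ and divide by $\beta n^3/3$. ∎

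## B PROOF OF THEOREM 2

The idea is to show that, after rescaling, $N^{(r)}$ is controlled by $N^{(r+1)}$ on half of the interval. The $r$-th derivative of the network then cannot stay close to a nonzero constant.

Constants depend only on $A$. Put $Y=2\pi A^2$ and $H^*(x)=\sup_{|y|\le Y}|H(x+iy)|$. Let $S\subset[1/A,A]$ be nonempty with at most $A$ elements. Consider functions

$$H(z)=h_0+\sum_{j=1}^M\sum_{k=1}^3\ell_{jk}(z)\,\sigma^{(k)}(a_j(z-t_j)),\tag{9}$$

where $a_j\in S$, the numbers $h_0,t_j$ are real, and the $\ell_{jk}$ are real affine functions. All poles lie on the lines $\operatorname{Re}z=t_j$. On any other vertical line $z=x+iy$, the factor $\sigma^{(k)}(a_j(z-t_j))$ is an absolutely convergent series in $e^{ila_jy}$, $l\in\mathbb Z\setminus\{0\}$.

**Lemma 1** *If $h_0=0$ and $x\notin\{t_j\}$, then $|H(x)|\le Y\,(H')^*(x)$.*

*Proof.* The centered moving average of length $2\pi/a$, applied twice, annihilates $e^{ilay}$ and $ye^{ilay}$ for $l\ne0$. Compose these averages over $a\in S$. This gives a probability measure $\lambda$ on $[-Y,Y]$ with $\int H(x+iy)\,d\lambda(y)=0$. Now use $|H(x)-H(x+iy)|\le Y(H')^*(x)$. ∎

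**Lemma 2** *Let $H\not\equiv0$ have the form (9), and let $I$ be an interval of length $L\ge1$. Then*

$$\#\{x\in I:H(x)=0\}+\int_I\ln\frac{H^*(x)}{|H(x)|}\,dx\le C(M+L).$$

*Proof. Step 1: vertical growth.* For $x\notin\{t_j\}$, the function $\varphi(y)=H(x+iy)$ is annihilated by $\prod_{a\in S}\Delta_{2\pi/a}^2$. This product has at most $2A$ factors. Their steps are at least $2\pi/A$ and sum to at most $2Y$.

If $\Delta_{h_1}\cdots\Delta_{h_e}\varphi=0$, then $|\varphi(y)|$ is at most $C(1+|y|)^e$ times the maximum of $|\varphi|$ on $[-Y,-Y+\sum h_i]$. This follows by applying induction to $\Delta_{h_e}\varphi$ and summing along a progression of step $h_e$. Therefore

$$|H(x+iy)|\le C(1+|y|)^{2A}H^*(x).\tag{10}$$

*Step 2: removing poles.* Let $D(z)=\prod_j(1+e^{a_j(z-t_j)})^4$ and $P=DH$. Then $P$ is a finite sum of terms $\ell(z)e^{bz}$, with $\ell$ affine and $0\le b\le\Lambda:=4AM$. Moreover,

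$$e^{-\delta(x)}D(x)\le|D(x+iy)|\le D(x),\qquad \delta(x)=4\sum_j\ln\coth\frac{a_j|x-t_j|}2,$$

and $\int_{\mathbb R}\delta\le CM$. Define

$$\mu(x)=\ln\sup_{y\in\mathbb R}\frac{|P(x+iy)|}{(1+|y|)^{2A}}.$$

This function is lower semicontinuous and locally bounded. For $x\notin\{t_j\}$, the bounds on $D$ and (10) give

$$\mu(x)\le\ln P^*(x)+\delta(x)+C,\qquad \frac{H^*(x)}{|H(x)|}\le e^{\delta(x)}\frac{P^*(x)}{|P(x)|}.\tag{11}$$

*Step 3: horizontal growth.* The function $P(x+z)/(z-2)^{2A}$ is bounded on $\operatorname{Re}z\le1$, and $P(x+z)e^{-\Lambda z}/(z+1)^{2A}$ is bounded on $\operatorname{Re}z\ge0$. The maximum principle in these half-planes gives $|\mu(x+1)-\mu(x)|\le\Lambda+C$. Put

$$d(x)=\tfrac12\big(\mu(x-1)+\mu(x+1)\big)-\mu(x).$$

By telescoping, the integral of $d$ over any bounded interval is at most $C(M+1)$.

Apply the three-lines theorem to $P(x+z)/(z-2)^{2A}$ on $|\operatorname{Re}z|\le1$. For a suitable constant $C_0$, it gives

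$$v_x(z):=\ln|P(x+z)|-\frac{1-\operatorname{Re}z}2\mu(x-1)-\frac{1+\operatorname{Re}z}2\mu(x+1)-C_0\le0$$

on the rectangle $R=\{|\operatorname{Re}z|<1,\ |\operatorname{Im}z|<Y+1\}$. By (11), some $z_0\in[-iY,iY]$ satisfies $|v_x(z_0)|\le d(x)+\delta(x)+C$.

*Step 4: a local estimate.* The Riesz decomposition reads $-v_x=h+\sum_\zeta\Gamma(\cdot,\zeta)$. Here $h\ge0$ is harmonic, $\Gamma$ is the Green function of $R$, and $\zeta$ runs over the zeros of $P(x+\cdot)$ in $R$.

Fix a closed rectangle $R'\subset R$ whose interior contains $[-\frac12,\frac12]$ and $[-iY,iY]$. Harnack's inequality applies to $h$ and to the terms with $\zeta\notin R'$. For $\zeta\in R'$ we have $\Gamma(z_0,\zeta)\ge1/C$ and $\int_{-1/2}^{1/2}\Gamma(t,\zeta)\,dt\le C$. Consequently,

$$\#\{|t|\le\tfrac12:H(x+t)=0\}+\int_{-1/2}^{1/2}|v_x(t)|\,dt\le C|v_x(z_0)|\le C\big(d(x)+\delta(x)+C\big).$$

The terms subtracted in $v_x$ are constant on vertical lines, so $\ln\big(P^*(x+t)/|P(x+t)|\big)\le|v_x(t)|$. Integrate the last display over $x\in I+[-\frac12,\frac12]$ and use the second part of (11). ∎

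**Proof of Theorem 2.** We may assume $f^{(r)}\ge\kappa$. Rescale by

$$F(t)=n^rf(t/n)/\kappa,\qquad W(t)=n^rN(t/n)/\kappa,\qquad I=nJ,\qquad L=n|J|.$$

Put $\rho=1+m/L$, $\varepsilon=\|F-W\|_I$ and $\eta=\omega_1(F^{(r)},1)$. We must show that $\varepsilon+\eta\ge e^{-C\rho}$.

By (3), a Logmoid neuron is a sum of two terms $\ell(t)s(\pm a(t-t_j))$. The third derivative of each involves only $\sigma'$ and $\sigma''$, with affine coefficients. The same holds for the $r$-th derivative of the other activations. Thus $H=W^{(r)}$ and $H'$ have the form (9), with $h_0=0$ and $M\le2m$.

Apply Lemma 1 to $H$, and Lemma 2 with Markov's inequality to $H'$. We obtain a set $X\subset I$ of measure at least $L/2$ on which

$$|H|\le e^{C_1\rho}|H'|.$$

(If $H'\equiv0$, then $H\equiv0$ and this is trivial.) Put $\tau=\frac12e^{-C_1\rho}$. At each point of $X$, one of the following holds:

$$H\le\tfrac12,\qquad H'\ge\tau,\qquad H'\le-\tau.$$

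The functions $H-\frac12$ and $H'\pm\tau$ have nonzero limits at infinity, so Lemma 2 applies to them. Their zeros cut $I$ into at most $C\rho L$ pieces, and the pieces meeting $X$ have total length at least $L/2$. Hence one of the three inequalities holds throughout an interval of length $(r+1)h$, where $h=1/(C_2\rho)\le1$. Take differences at its left endpoint.

If $H\le\frac12$ there, then $F^{(r)}\ge1$ gives

$$h^r/2\le\Delta_h^r(F-W)\le2^r\varepsilon.$$

In the other two cases,

$$\tau h^{r+1}\le|\Delta_h^{r+1}W|\le2^{r+1}\varepsilon+h^r\eta.$$

Each inequality implies $\varepsilon+\eta\ge e^{-C\rho}$, which is (7). For the last assertion, fix an interval $J$ on which $f^{(r)}$ does not vanish and let $n\to\infty$. ∎

## C PROOF OF THEOREM 3

The function $g-\beta\theta x_+$ decays exponentially. The argument used for $B$ therefore shows that $\psi/(\beta\theta)$ reaches order two. Appendix A gives order three for rational $\theta$.

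No Logmoid kernel with one hidden layer reaches order four, whatever its weights and parameters. Otherwise (5), rescaled and truncated to $|k|\le2n$, would approximate $x^3$ on $[-1,1]$ with $O(n)$ neurons and exponentially small error. This contradicts Theorem 2.

Now suppose that a kernel of the stated form reaches order three. By (4), it is an affine function plus a finite sum

$$\sum_t\ell_t(x)G(x-t),\qquad \ell_t(x)=u_t(x-t)+v_t.$$

Letting $x\to-\infty$ shows that the affine function is zero. Set $\ell_t=0$ for all other real $t$. For a polynomial $p$ of degree at most two, put

$$L_t(x)=\sum_kp(k)\ell_{t-k}(x-k)=(x-t)\sum_kp(k)u_{t-k}+\sum_kp(k)v_{t-k}.$$

The function $\Phi''$ is meromorphic and decays exponentially in each horizontal strip. So the identity $\sum_kp(k)\Phi''(z-k)=p''(z)$ continues meromorphically. By (3), the coefficient of the double pole at $z=t+i\pi/\beta$ is a nonzero multiple of $(L_{t+\theta}-L_t)(t+i\pi/\beta)$. It must vanish. A real affine function with a nonreal zero is zero, so

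$$L_{t+\theta}=L_t\quad\text{for all }t.$$

The $t$ with $L_t\ne0$ lie in finitely many classes modulo $1$. If $\theta$ is irrational, each progression $t+\theta\mathbb Z$ leaves these classes, so every $L_t$ is zero.

The same conclusion holds for any $\theta$ if all inner weights are $+1$. In that case $v_t=0$, so $L_t=L_{t+\theta}$ vanishes at both $t$ and $t+\theta$. Weights $-1$ reduce to this case by reflection.

When all $L_t$ vanish, the finitely supported sequences $(u_{t-k})_k$ and $(v_{t-k})_k$ annihilate quadratics. They are therefore third differences of finitely supported sequences. Thus $\Phi=\Delta^3N$, where $N$ is a finite combination of translates of $g$ and $G$. Since $\Delta^2N$ tends to zero at both ends, $\sum_k\Phi(x-k)$ telescopes to $0$. This contradicts (5). ∎

## D PROOF OF THEOREM 4

Let $\varsigma$ be Sigmoid with $r=1$, or Swish with $r=2$. Its poles are exactly the odd multiples of $i\pi$. Let $V_0$ be the real affine functions, and put

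$$V_{d+1}=V_d+\operatorname{span}\{\varsigma(u):u\in V_d\}.$$

Every network lies in some $V_d$, and the least such $d$ is its *level*. Induction on the level gives two facts.

- Each network extends holomorphically to the complement of a closed countable set. This complement is connected.
- In each horizontal strip, a network is holomorphic for large $|\operatorname{Re}z|$. At each end it differs from a real affine function by an exponentially small term.

A nonconstant network is thus not periodic, so the functions $\pm u(\cdot-k)$, $k\in\mathbb Z$, are distinct. Choose one representative from each such family, and let $U$ consist of all integer translates of the representatives.

Since $\varsigma(-u)$ equals $1-\varsigma(u)$ or $\varsigma(u)-u$, every network $v$ is an affine function plus a finite sum $\sum c_u\varsigma(u)$. Here $c_u\ne0$, and the $u\in U$ are distinct and of lower level than $v$. Fix such an expansion for each representative, and translate it to the rest of $U$. Call the $u$ that occur the *inputs* of $v$.

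**Lemma 3** *Let $u_1,\dots,u_m\in U$ be distinct, with $m\ge1$, and let $Z=\sum\gamma_j\varsigma(u_j)$ with all $\gamma_j\ne0$. If every $u_j$ has a pole at $z_0$, then poles of $Z$ accumulate at $z_0$.*

*Proof.* Let $u_1$ have the highest pole order $e$ and, among those, a leading coefficient of largest modulus. Choose a local coordinate $\zeta$ with $u_1=i\pi\zeta^{-e}$. For large $t>0$, let $z(t)$ be the point $\zeta=t^{-1/e}$. Then $\phi_j(t)=u_j(z(t))/(i\pi)$ is a convergent Laurent series in $t^{-1/e}$ of size $O(t)$, and $\phi_1(t)=t$. It suffices to find infinitely many odd $t$ at which no $\phi_j(t)$ with $j\ge2$ is an integer.

Suppose $\phi_j$ is not affine. Then $\phi_j''(t)\sim bt^{-a}$ with $b\ne0$ and $a>0$. Fix $K$. The second divided difference at three large integers within distance $K$ is nonzero and tends to zero. If the three values were integers, its modulus would be at least $K^{-3}$. So each sufficiently distant window of length $K$ contains at most two integers $t$ with $\phi_j(t)\in\mathbb Z$. As $K$ is arbitrary, these $t$ have density zero.

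Suppose $\phi_j$ is affine. Then $u_j=\lambda u_1+b$ everywhere, and restriction to $\mathbb R$ shows that $\lambda$ and $b$ are real. If $b\ne0$, then $\phi_j(t)$ is never real. If $b=0$, then $0<|\lambda|<1$, by the choice of $u_1$ and because $u_j\ne\pm u_1$. In this case $\lambda t\in\mathbb Z$ requires that $\lambda$ be rational and that its denominator, which is at least $2$, divide $t$.

The integers congruent to $1$ modulo twice the product of these denominators have positive density. Removing the sets of density zero leaves infinitely many suitable $t$. ∎

For affine functions we use a simpler observation.

(P) In a family of affine members of $U$ with finitely many slopes, choose $u=a(z-t)$ with $|a|$ largest. Then $t+i\pi/|a|$ is a pole of $\varsigma(u)$ and of no other $\varsigma(\tilde u)$ from the family. Indeed, sharing it would force $\tilde u=\pm u$.

**Reduction.** Suppose $\Phi$ satisfies (5) for $\deg p\le r$. Write $\Phi$ as an affine function plus a finite sum $\sum_{j,l}c_{jl}\,\varsigma(u_j(x-l))$, with distinct representatives $u_j$. Call $j$ *active* if $(c_{jl})_l$ does not annihilate all polynomials of degree at most $r$.

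The inactive terms have the form $\Delta^{r+1}N$, where $N$ is a finite combination of neurons. Both $\Delta^rN$ and $N''$ decay exponentially. Hence $\Phi_0=\Phi-\Delta^{r+1}N$ decays exponentially in each horizontal strip. Differentiating twice and summing by parts shows that $\sum_kp(k)\Delta^{r+1}N(x-k)$ is affine. Therefore

$$\sum_kp(k)\Phi_0(z-k)\ \text{ is a polynomial whenever }\deg p\le r.\tag{12}$$

This identity continues from $\mathbb R$ to the complement of a closed countable set. Near any point, all but finitely many terms are holomorphic and have a holomorphic sum. So the finitely many singularities at that point must cancel.

Call the integer translates of the active $u_j$ *active* too. The coefficient of $\varsigma(u_j(z-k))$ in (12) is $\sum_lc_{jl}\,p(k-l)$. Thus any prescribed active function has a nonzero coefficient for some $p$.

**No function is active.** Let $U_0$ consist of the active functions, their inputs, the inputs of those, and so on. It contains finitely many functions up to translation. So the set $\Sigma$ of nonremovable singularities of its members is closed and countable.

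Suppose $\Sigma\ne\emptyset$. By Baire's theorem it has an isolated point $z_0$. We claim that every $v\in U_0$ is meromorphic at $z_0$, and that its inputs are holomorphic there. By induction on the level, the inputs are meromorphic at $z_0$. The holomorphic inputs contribute a meromorphic function to $v$. If any input had a pole, Lemma 3 would give poles of $v$ accumulating at $z_0$, contrary to isolation. This proves the claim.

Some $u\in U_0$ has a pole at $z_0$. By the claim it is not an input of any member of $U_0$, so it is active. Choose $p$ giving it a nonzero coefficient. Lemma 3 then gives poles of the sum (12) accumulating at $z_0$, a contradiction. Hence all members of $U_0$ are entire.

They are in fact affine. A non-affine member of least level would have a nonempty set of inputs, all affine, and (P) would give it a pole. If any function were active, (P) would now give the sum (12) a pole for a suitable $p$. So none is active.

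Thus $\Phi_0$ is affine and tends to zero, which means $\Phi=\Delta^{r+1}N$. The sum $\sum_k\Phi(x-k)$ then telescopes to $0$, contradicting (5). ∎
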